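# A Constant-Factor Approximation for Instance-level Constrained $k$-Median Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must-link and cannot-link constraints are a standard way to give a clustering algorithm background knowledge. For disjoint cannot-link sets, Guo et al. obtained a 2-approximation for $k$-center and left the $k$-median objective open. We give a randomized polynomial-time constant-factor approximation for this problem in every metric space. It opens $k$ centers and violates no constraint. Its ratio depends neither on $k$ nor on the number or sizes of the constraint sets. In particular, chromatic $k$-median has a constant-factor approximation with unrestricted color classes. The main ingredient is a rounding theorem: any fractional supply of $k$ centers can be made integral while the total cost of matching any given collection of integral demands grows by only a constant factor.

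## I. Introduction

Data often come with partial information about which points belong together. Wagstaff and Cardie [2] expressed this information by must-link (ML) and cannot-link (CL) constraints, which are now widely used in semi-supervised clustering. Approximation guarantees have been much harder to obtain than heuristics.

Guo, Jia, Liao, Lu and Xue [1] showed that disjoint CL sets admit a 2-approximation for $k$-center. The first direction they list for future work is to treat the sum objectives, $k$-median and $k$-means. This paper resolves the $k$-median case up to the value of the constant.

### A. Problem Formulation

We are given points $P$ and candidate centers $F$ in a metric space with distance $d$, and an integer $k\le|F|$. The setting of [1] is $F=P$. The ML sets partition $P$ into *blocks*, with singletons allowed. A CL set consists of at most $k$ blocks, and no block lies in two CL sets. A block in no CL set is regarded as a CL set of size one.

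A solution is a set $C\subseteq F$ of $k$ centers and an assignment $\sigma:P\to C$. The assignment must be constant on each block and must send the blocks of each CL set to distinct centers. *ML/CL $k$-median* minimizes $\sum_{p\in P}d(p,\sigma(p))$, and we write OPT for its optimum. With singleton blocks, this is *chromatic $k$-median*.

### B. Challenge

**Proposition 1** ([3]). *Deciding whether arbitrary CL constraints can be satisfied with $k$ clusters is NP-complete.*

This is why disjointness must hold for blocks. Otherwise, ML sets could join disjoint CL pairs into an arbitrary graph.

Even with disjoint sets, closing one center can force a long chain of reassignments. The $k$-center objective pays for the longest step in that chain, whereas $k$-median pays for every step. Rounding one distance scale at a time may then charge the same fractional assignment at every scale. Our main task is to avoid this repeated charge without opening extra centers.

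### C. Other Related Work

**Constrained clustering.** Jia et al. [4] recovered the ratio 2 for $k$-center by local search. For Euclidean chromatic $k$-median, Ding and Xu [5] obtained a polynomial-time ratio of $O(k^2)$. In general metrics, ratio $3+\epsilon$ is achievable in time exponential in $k$ [6], [7]. We know of no earlier polynomial-time constant ratio for the general problem.

**Special cases.** If each CL set occupies a single location and blocks are singletons, we obtain fault-tolerant $k$-median, for which Hajiaghayi et al. [8] gave a 93-approximation. If all demand sets have exactly $k$ points, the sampling argument of [9] applies. Ordinary $k$-median is already APX-hard (see [10]), so a constant ratio is the best possible order.

**Techniques.** We borrow several tools:

- the maximum-distance contraction of [1];
- region growing [11], and the growing and merging of balls due to Sandier and Jerrard [12];
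- filtering [13] and random pivots [14];
- passing remainders up a tree [15];
- moat growing with reverse deletion [16];
- nested optimal matchings [17].

Spanning trees of representatives and local instances with penalties also appear in bicriteria algorithms for capacitated $k$-median [18].

### D. Results and Contribution

- We give a randomized polynomial-time $O(1)$-approximation for ML/CL $k$-median (Thm. 2).
- We prove a rounding theorem for simultaneous matching costs (Thm. 1). It shows that the natural LP for chromatic $k$-median has a constant integrality gap.
- We decompose any fractional solution, at constant total loss, into *regular* instances (Lem. 1). Each can be rounded in a constant number of stages (Lem. 2).

## II. Algorithm for CL-Constrained $k$-Median

In this section, each CL set is an integral demand to be matched into a common supply of centers. We round that supply, allowing several centers at one location. Section IV handles ML sets and repeated centers.

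For a vector $u$ and a function $\varphi$ on $V$, write $u(A)=\sum_{v\in A}u_v$, $|u|=u(V)$ and $\varphi(u)=\sum_v\varphi(v)u_v$. Balls $B(v,r)$ are closed. We fix a sufficiently small power $\delta$ of $1/2$ and put
$$\theta=\delta/200,\qquad \varepsilon=3^{-36}/8,\qquad \eta=\varepsilon\theta/320 .$$
The notation $\lesssim$ hides numerical constants **independent of $\delta,\theta,\eta$**. The notation $O(\cdot)$ may depend on them.

### A. Rounding Instances and the Algorithm

**Definition 1.** An *instance* $I$ consists of the following rational data.

- A metric space $V$ with at least two vertices, and a number $D\ge\operatorname{diam}V$. Every partition of $V$ into two nonempty parts must separate some pair at distance at least $D/2$. An additional *root* $o$ is at distance $D$ from every vertex.
- A supply $y\ge0$ on $V$.
- Groups $Y$, each with a weight $w_Y\ge0$, an integral demand $b_Y\ge0$, and a flow $f_Y$ on $V\cup\{o\}$. The *slack* $s_Y(v)=y_v-b_Y(v)+(\text{net inflow at }v)$ must be nonnegative on $V$.

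Flows are lists of arcs, and we never merge or cancel arcs. An arc $e$ of $f_Y$ has length $d_e$ and weight $x_e=w_Yf_Y(e)$. Put $\|f_Y\|=\sum_ef_Y(e)d_e$ and $\operatorname{vol}(I)=\sum_ex_ed_e$. For $A\subseteq V$, let $\operatorname{vol}(A)$ be the latter sum over arcs inside $A$. Let $\partial A$ be the set of arcs with exactly one end in $A$.

Let $\operatorname{cost}(b,y)$ be the minimum cost of serving $b$ from $y$ and an unlimited supply at $o$. By LP duality,
$$\operatorname{cost}(b,y)=\max\{\varphi(b-y):\ \varphi:V\to[0,D]\text{ is 1-Lipschitz}\}.$$
We always set $\varphi(o)=0$. Flow conservation gives
$$|\varphi(y-b_Y-s_Y)|\le\sum_{e=uv}f_Y(e)\,|\varphi(u)-\varphi(v)|.\tag{1}$$

**Definition 2.** Let $A\subsetneq V$ with $|A|\ge2$. The *restriction* $I[A]$ has vertex set $A$ and parameter $\operatorname{diam}A$. The outer ends of the arcs in $\partial A$ are moved to its root.

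The *contraction* $I/A$ keeps $D$ and replaces $A$ by one vertex, adding up supplies and demands. The distance from this vertex to $v$ is $\max_{a\in A}d(a,v)$. For a disjoint family $\mathcal A$, the instance $I/\mathcal A$ contracts every member.

Both operations produce instances, and
$$\begin{aligned}\operatorname{vol}(I[A])&=\operatorname{vol}(A)+x(\partial A)\operatorname{diam}A,\\ \operatorname{vol}(I/A)&\le\operatorname{vol}(I)-\operatorname{vol}(A)+x(\partial A)\operatorname{diam}A.\end{aligned}\tag{2}$$

**Definition 3.** A set $A\subsetneq V$ is *separable* if $\operatorname{vol}(A)>2x(\partial A)\operatorname{diam}A$.

A group $Y$ is *tight* on $A$ if $s_Y(A)<1/256$. Let $\tau(A)$ be the total weight of these groups, so $\tau$ can only decrease as $A$ grows. For $0<r\le D$, put
$$\operatorname{den}(v,r)=\frac1r\sum_{e\text{ with an end in }B(v,r)}x_e\min(r,d_e),$$
and put $\operatorname{den}(v,0)=x(\partial\{v\})$. The ball $(v,r)$ is

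- *thick* if $\operatorname{den}(v,r)\ge\theta\,\tau(B(v,r))$;
- *quiet* if $\operatorname{den}(v,r)<\eta\,\tau(B(v,r))$;
- *stranded* if it is thick and $(v,s)$ is quiet for some $s\in[r,D]$.

An instance is *regular* if it has no stranded ball and every *test set* $A$ satisfies $\operatorname{vol}(A)\le16x(\partial A)\operatorname{diam}A$. The test sets are polynomially many proper subsets, listed in Sec. III-A.

Between consecutive distances from $v$, the ball is constant and its density is nonincreasing. Thus these conditions can be checked in polynomial time. The least thick radius at $v$, if one exists, is zero or a distance from $v$.

We also allow $|y|$ to be fractional. A random *target* $\kappa\in\{\lfloor|y|\rfloor,\lceil|y|\rceil\}$ is *admissible* if
$$\Pr[\kappa<\lceil|y|\rceil]\le(4/\delta)(\lceil|y|\rceil-|y|).$$

> **Algorithm 1.** Round$(I,\kappa)$.
>
> **Input:** An instance and an admissible target. **Output:** An integral supply $S$.
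>
> 1. Run the procedure Decompose of Lem. 1 on $I$.
> 2. If it returns a family $\mathcal A$, obtain $S'$ by running Alg. 2 on $(I/\mathcal A,\kappa)$.
> 3. Otherwise it returns a separable set $A$. While Decompose$(I[A])$ returns a separable set, replace $A$ by that set. Put $\mathcal A=\{A\}$ and $S'=$ Round$(I/A,\kappa)$.
> 4. For each $A\in\mathcal A$, replace the $S'_A$ centers at $A$ by Round$(I[A],\min\{S'_A,\lceil y(A)\rceil\})$. Add arbitrary centers in $A$ to reach $S'_A$. Return the result.

Every call uses fresh randomness.

### B. Correctness of Alg. 1

**Theorem 1.** *Alg. 1 runs in polynomial time and returns an integral $S$ such that*

1. *$S\ge\lfloor y\rfloor$ and $|S|\le\kappa$;*
2. *$\Pr[S_v<\lceil y_v\rceil]\le(4/\delta)(\lceil y_v\rceil-y_v)$ for every $v$;*
3. *$\mathbb E\sum_Yw_Y\operatorname{cost}(b_Y,S)=O(\operatorname{vol}(I))$.*

The theorem follows from two lemmas, proved in Sec. II-C and Sec. III.

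**Lemma 1.** *A deterministic polynomial-time procedure Decompose returns either a separable set or a possibly empty disjoint family $\mathcal A$ of proper subsets, each of size at least two, such that $I/\mathcal A$ is regular and*
$$\operatorname{vol}(I/\mathcal A)\le2\operatorname{vol}(I),\qquad\sum_{A\in\mathcal A}\operatorname{vol}(I[A])\le\operatorname{vol}(I)/6 .$$

**Lemma 2.** *On regular instances, Alg. 2 runs in polynomial time and satisfies conditions 1–3. Its expected cost is at most $C_0\operatorname{vol}(I)$ for a constant $C_0$.*

*Proof of Thm. 1.* We use induction on $|V|$. Conditions 1 and 2 for $S'$ make the targets in Step 4 admissible. Hence both conditions hold for $S$.

Next, expanding $A$ costs at most the inner cost. Suppose a group's outer assignment serves $a$ units of $A$ at $A$. Keep $a$ of its inner matches, or all of them if there are fewer. Each missing unit paid $\operatorname{diam}A$ to the inner root, so it can use any free center in $A$. The other units of $A$ follow the outer assignment, and incoming units take free centers. There are enough centers, and the contracted distances dominate the true ones.

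If Decompose returns a family, the inductive bound $12C_0\operatorname{vol}$ on the restrictions gives total cost at most
$$(2+12/6)\,C_0\operatorname{vol}(I)=4C_0\operatorname{vol}(I).$$
Otherwise the final $A$ of Step 3 is separable in $I$, because restriction preserves the volume, boundary weight and diameter of each subset. Decompose returns a family on $I[A]$. By (2), the cost is at most
$$4C_0\cdot\tfrac32\operatorname{vol}(A)+12C_0\left(\operatorname{vol}(I)-\tfrac12\operatorname{vol}(A)\right)=12C_0\operatorname{vol}(I).$$
The contracted sets form a laminar family, so there are $O(|V|)$ recursive calls. ∎

### C. Computation of the Decomposition by Region Growing

*Proof of Lem. 1.* Join every two points of $V\cup\{o\}$ by a segment whose length is their distance. On this space, let $\mu$ be the measure that places density $x_e$ along each arc $e$. Its total mass is $\operatorname{vol}(I)$.

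We maintain disjoint closed connected *regions*, each containing a vertex. For a region, $\tau$, $\operatorname{vol}$ and $\partial$ refer to its vertex set. A region $U$ has a *size* $\langle U\rangle\ge\operatorname{diam}U$. With $\theta'=\theta/32$, we maintain
$$\mu(U)\ge\theta'\tau(U)\langle U\rangle.\tag{3}$$
Between iterations we also have
$$x(\partial U)\le2\theta'\tau(U).\tag{4}$$
Whenever the proof uses that a set is not separable, the procedure checks this and returns the set if the check fails.

**The iterations.** Contract the vertex sets of the current regions. Call the resulting vertices *nodes*, and write $d'$ for their distances. If there is no stranded ball, stop. Otherwise take a stranded $(v,r)$ with $r$ the least thick radius at $v$, and a quiet radius $s\ge r$.

Form a region $U^*$ from the ball of radius $3r$ around a vertex of $v$, together with all regions that this ball meets. Its size is $6r$ plus the two largest absorbed sizes. While (4) fails, expand $U^*$ at unit speed and increase its size at rate 2. When it touches another region, merge the two and add their sizes.

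Expansion preserves (3), since $\mu$ grows at rate at least $x(\partial U^*)$. Merging preserves it because $\tau$ is monotone. It remains to check (3) when $U^*$ is formed.

Put $\tau_B=\tau(B(v,r))$, which is positive because $(v,s)$ is quiet. If $r=0$, then (4) shows that $v$ is not a region. So $U^*$ starts as a point and grows until it gains a vertex. If $r>0$, the ball contains a second node, so $v$ has diameter at most $2r$. In both cases the number of nodes drops.

Suppose $r>0$. For every arc counted in $\operatorname{den}(v,r)$, the ball of radius $3r$ contains an initial piece of length $\min(r,d_e)$. A region covers at most $\langle U\rangle$ of this piece and increases $d'_e$ by at most $\langle U\rangle$. Let $\mu_0$ be the newly covered measure. Summing over absorbed regions, we obtain
$$\theta\tau_Br\le\mu_0+2\sum_Ux(\partial U)\min(r,\langle U\rangle)\le\mu_0+4\theta'\sum_U\tau(U)\min(r,\langle U\rangle).$$
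Since $\tau(U^*)$ is at most $\tau_B$ and at most each $\tau(U)$,
$$\mu(U^*)-\theta'\tau(U^*)\langle U^*\rangle\ge\mu_0+\theta'\sum_U\tau(U)\min(r,\langle U\rangle)-8\theta'\tau_Br\ge0 .$$

**Regions stay small.** Label each region by the largest quiet radius among the iterations that contributed to it. We claim:

> (∗) If a collection of current regions has largest label $s$, and its union has diameter at most $s/2$, then its sizes sum to at most $\varepsilon s$.

Consider the contracted instance at the start of the iteration with quiet ball $(v,s)$. Every node now inside the union belongs to $B(v,s)$. So each region of the collection has $\tau(U)\ge\tau(B(v,s))$.

Arcs between different nodes, or to the root, contribute at most $2s\operatorname{den}(v,s)$ to the measure of the union. Each node $c$ in the union is not separable, and every arc of $\partial c$ has $d'_e\ge\operatorname{diam}(c)/2$. Hence
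$$\operatorname{vol}(c)\le4\sum_{e\in\partial c}x_e\min(s,d'_e).$$
The union therefore has measure at most $10s\operatorname{den}(v,s)<10\eta s\,\tau(B(v,s))$. Together with (3), this proves (∗).

In each iteration, $r\operatorname{den}(v,r)\le s\operatorname{den}(v,s)$ gives $r\le\varepsilon s$. Assume inductively that every size is at most $\varepsilon$ times its label. Forming or merging regions gives size at most $8\varepsilon$ times the label, and (∗) restores the factor $\varepsilon$. During expansion, the same holds by continuity. Since labels are at most $D$, regions miss $o$ and have proper vertex sets.

**Regions have little measure.** Let $\mathcal A$ consist of the final vertex sets. We run an auxiliary growth process on copies of the regions. Each copy expands at a speed equal to its size, and copies that touch merge and add their speeds. There are 36 rounds of unit duration, and all speeds triple after each round.

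A copy $W$ has diameter at most three times its speed. This is at most $3^{36}$ times the total size of its original regions. By (∗) and the same continuity argument, its diameter never exceeds one eighth of their largest label. So $W$ misses $o$ and has a proper vertex set. As that set is not separable,
$$\mu(W)\le\operatorname{vol}(W)+x(\partial W)\operatorname{diam}W\le9\,x(\partial W)\cdot\operatorname{speed}(W).$$
Thus the covered measure grows at relative rate at least $1/9$. It increases by a factor of at least $e^4>36$, so $\sum_U\mu(U)\le\operatorname{vol}(I)/36$.

For the vertex set $A$ of a region $U$, (3) and (4) give $x(\partial A)\operatorname{diam}A\le2\mu(U)$. Since $A$ is not separable, $\operatorname{vol}(I[A])\le6\mu(U)$. With (2), both volume bounds follow.

**Test sets.** Let $T$ be a test set of $I/\mathcal A$ with at least two nodes, viewed as a subset of $V$. Each region with vertex set $A\subseteq T$ satisfies $x(\partial A)\le2\mu(U)/\langle U\rangle$. At most $x(\partial A\cap\partial T)\langle U\rangle$ of its measure lies on arcs not inside $T$. The contracted volume of $T$ is therefore at most
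$$\operatorname{vol}(T)+\sum_{A\subseteq T}x(\partial A)\operatorname{diam}A\le3\operatorname{vol}(T)+2x(\partial T)\operatorname{diam}T\le8x(\partial T)\operatorname{diam}T,$$
where the last step uses that $T$ is not separable. Contraction reduces $\operatorname{diam}T$ by a factor of at most 2, so $I/\mathcal A$ is regular.

Both growth processes have $O(|V|)$ merging events, at rational times of polynomial bit length. Only polynomially many sets are checked. ∎

## III. Rounding of Regular Instances with Provable Ratio

We first cancel nearby small surpluses and deficits. We then collect the remaining fractional mass at selected vertices and round it to multiples of $\delta$. A final stage makes the supply integral.

### A. The algorithm for regular instances

*Rounding down along a rooted tree* with step $\gamma$ replaces every subtree total by the largest multiple of $\gamma$ not exceeding it. A connected set is a subtree minus some disjoint subtrees. It therefore keeps at least its own total, rounded down to a multiple of $\gamma$.

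> **Algorithm 2.** Rounding a regular instance.
>
> **Input:** A regular instance and an admissible target $\kappa$. **Output:** An integral supply $S$.
>
> 1. Select the absorbers $Z$.
> 2. Cancel surpluses against holes, obtaining a base $\beta$, loads $\ell$ and residual holes $h$.
> 3. Choose donors $m$ to fill the residual holes, obtaining loads $\ell'$.
> 4. Round $\ell'$ down along a minimum spanning tree of $Z$ with step $\delta$, obtaining $\ell''$. Put $y'=\beta-\delta m+\ell''$.
> 5. Apply Lem. 10, suitably scaled, $\log_2(1/\delta)$ times to $y'$. Return the result.

**Step 1.** Let $r_v$ be the least thick radius at $v$, where one exists. Scan these vertices by increasing $r_v$. Add $v$ to $Z$ unless $Z$ already has a vertex within $16r_v$ of it. Distinct absorbers then satisfy
$$d(z,z')>16\max(r_z,r_{z'}).\tag{5}$$
Attach an auxiliary leaf $\bar z$ at distance $r_z$ from each $z\in Z$, and let $\bar Z$ be the set of leaves. Let $R(v)$ be the distance from $v$ to $\bar Z\cup\{o\}$, and let $\alpha(v)\in Z\cup\{o\}$ correspond to a nearest point. No ball $(v,r)$ with $r<R(v)/17$ is thick.

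Let $\mathcal K_t$ be the set of components of $Z$ under edges of length at most $t$. The *test sets* are
$$N(K,t)=\{v:d(v,K)\le t/4\},\qquad0<t\le D,$$
where $K\in\mathcal K_t\setminus\{Z\}$ or $K$ is a single absorber. They are proper subsets of $V$.

**Step 2.** Put $\beta_v=\lceil y_v\rceil$ if $\lceil y_v\rceil-y_v<\delta/2$, and $\beta_v=\lfloor y_v\rfloor$ otherwise. Let $q=y-\beta$. We call its positive part $q^+$ the *surplus* and its negative part $q^-$ the *holes*.

Compute a minimum-cost fractional matching $M$ between $q^+$ and $q^-$, where unmatched mass at $v$ costs $R(v)/2$ per unit. By duality there is a 1-Lipschitz $\psi$, with $|\psi|\le R/2$, such that

- $\psi(u)-\psi(v)=d(u,v)$ when surplus at $u$ is matched to a hole at $v$;
- $\psi=R/2$ at unmatched surplus, and $\psi=-R/2$ at unmatched holes.

Set $\psi=0$ on $\bar Z\cup\{o\}$. Let $h$ be the vector of unmatched holes. Send unmatched surplus at $u$ to $\alpha(u)$, forming the loads $\ell$ on $Z$. Mass sent to $o$ is always discarded.

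**Step 3.** The vector $m$ counts how often each vertex is chosen as a donor.

If $|h|<\delta/2$, put $\ell'=\ell$. If also $\lfloor|y|+|h|\rfloor>\kappa$, choose one donor with probability proportional to $h$. Otherwise choose none. In this case put $h^*=\delta m$.

If $|h|\ge\delta/2$, let $\rho(v)$ be the least $r$ with $h(B(v,r))\ge\delta/2$. This function is positive and 1-Lipschitz. Proceed as follows on the support of $h$.

- *Pivots.* Repeatedly pick a remaining hole $v$ with probability proportional to $h_v$. Merge into it all remaining $u$ with $d(u,v)\le\min(\rho(u),\rho(v))/10$, and remove these holes and $v$. Let $\bar h$ be the merged masses.
- *Anchors.* Scan the original holes by increasing $\rho$. Make $v$ an anchor unless an anchor lies within $8\rho(v)$. Let $a(v)$ be that anchor, or $v$ itself.
- *Bundles.* A pair $(t,a)$, with $t\ge0$ and $a$ an anchor, is *available* if the unbundled pivots with $\rho(v)\ge t$ and $d(a(v),a)\le t$ have mass at least $\delta/2$. Repeatedly take an available pair with largest $t$. Bundle a minimal set of these pivots of mass at least $\delta/2$, and call $t$ its *scale*. Choose its donor from the bundle, proportionally to $\bar h$.
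- *Remainders.* For each anchor $a$, its unbundled pivots form a bundle of scale 0. Choose its donor from $B(a,2\rho(a))$, proportionally to $\bar h$.

Each donor $v$ gives up mass $\delta$, fills its bundle, and sends the rest to $\alpha(v)$. This defines $\ell'$. Put $h^*=\bar h+\delta m$.

We record some properties. Each pivot has mass below $\delta/2$, so each bundle has mass below $\delta$. In a pivot step, the expected transfers between two holes are equal, so $\mathbb E\bar h=h$. The balls $B(v,\rho(v)/22)$ around pivots are disjoint.

The balls $B(a,2\rho(a))$ around anchors are also disjoint. Each has $\bar h$-mass at least $\delta/2$, since holes in $B(a,\rho(a))$ move by at most $\rho(a)/5$. Every hole in $B(a,2\rho(a))$ has $\rho\ge\rho(a)/2$, as otherwise its anchor would have excluded $a$. Consequently, a donor $v$ and a member $u$ of its bundle satisfy
$$d(v,a(u))\le10\rho(v).\tag{6}$$
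In both cases of Step 3,
$$m\le2,\qquad\mathbb Em\le4h/\delta,\qquad h^*\le3\delta,\qquad\mathbb Eh^*\le5h.\tag{7}$$
Indeed, when $|h|<\delta/2$, a donor is chosen only if $\kappa<\lceil|y|\rceil\le|y|+|h|$. By admissibility, this has probability at most $4|h|/\delta$.

### B. Correctness proof and cost analysis

A *bump at $(v,r)$* is a 1-Lipschitz function $\chi$ with $0\le\chi\le(r-d(v,\cdot))^+$. For an integral $b$, call the units of $(b-\beta)^+$ *excess* and those of $(\beta-b)^+$ *vacancies*.

**Lemma 3.** *Let $\pi\ge0$ be 1-Lipschitz. Suppose $\chi(q)\le r/128$ for all bumps at $(v,r)$ with $0<r\le4\pi(v)$. Let $\Delta$ be the minimum cost of matching excess to vacancies, where unmatched excess pays $\pi$. Then*
$$\Delta\le2\max\{\varphi(b-y):0\le\varphi\le\pi,\ \varphi\text{ is 1-Lipschitz}\}.$$

*Proof.* Fix an optimal matching. By duality, $\Delta$ is the maximum of $\varphi(b-\beta)$ over the same functions. Maximizers are closed under minima, so take the pointwise least one.

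We cover $\varphi$ by cones. Start with $g_0=0$. While $\varphi>g_{i-1}$ somewhere, choose such a point $v_i$ with largest value $H_i=\varphi(v_i)$, and put
$$g_i=\max\{g_{i-1},\,2H_i-d(v_i,\cdot)/2\}.$$
The balls $B(v_i,H_i/2)$ are disjoint. Also $\varphi(u)\le H_i+d(v_i,u)/2$ for every $u$, since points with larger values are already covered by $g_{i-1}$.

Starting at $v_i$, allow an *up-step* $u\to u'$ whenever $\varphi(u')=\varphi(u)+d(u,u')$. Allow a *down-step* from an excess unit to its partner, along which $\varphi$ drops by the full distance. We can reach unmatched excess or a zero of $\varphi$. Otherwise, slightly lowering $\varphi$ on the reachable set would preserve feasibility and complementary slackness.

Follow a simple such path. If it ends inside $B(v_i,H_i/2)$, it ends at unmatched excess paying at least $H_i/2$. Otherwise, stop at its first exit from the ball. Its up-length $L_+$ and down-length $L_-$ satisfy $L_+-L_-\le(L_++L_-)/2$ and $L_++L_->H_i/2$. Thus $L_->H_i/8$. In either case, excess in the ball pays at least $H_i/8$, so $\sum_iH_i\le8\Delta$.

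Now $\varphi=\sum_i\chi_i$, where $\chi_i=\min(\varphi,g_i)-\min(\varphi,g_{i-1})$. Each $\chi_i/2$ is a bump at $(v_i,4H_i)$. Hence $\varphi(q)\le\sum_iH_i/16\le\Delta/2$. The lemma follows from $\Delta=\varphi(b-y)+\varphi(q)$. ∎

**Lemma 4.** *If $0<r\le R(v)/80$, every bump at $(v,r)$ satisfies $-12\theta r\le\chi(q)\le r/128$.*

*Proof.* First let $r$ be below the minimum distance. Since $(v,0)$ is not thick, some group tight on $\{v\}$ has total flow less than $\theta$ at $v$. Then $-\theta<y_v-b_Y(v)<\theta+1/256$. So $\beta_v=b_Y(v)$, and the claim follows.

Now assume the claim for radii at most $r/2$. Since $(v,4r)$ is not thick, some group $(b,f,s)$ is tight on $B(v,4r)$ and has $\sum f(e)\min(4r,d_e)<4\theta r$ over the incident arcs. Apply Lem. 3 with $\pi=(4r-d(v,\cdot))^+/32$. Its hypothesis holds by induction, and (1) gives $\Delta\le8\theta r<r/32$.

All excess in $B(v,3r)$ is therefore matched. Let $u$ be the vector of unmatched vacancies. Every bump at $(v,2r)$ satisfies
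$$|\chi(q)-\chi(s)+\chi(u)|\le12\theta r .$$
Suppose an unmatched vacancy lies at $v'\in B(v,r)$. Then $\chi=(r/2-d(v',\cdot))^+$ has $\chi(q)\le r/512-r/2+12\theta r$, contradicting induction. So $\chi(u)=0$ for every bump at $(v,r)$. Since $0\le\chi(s)\le r/256$, both bounds follow. ∎

**Lemma 5.** *If $h_v>0$, then $h(B(v,R(v)/480))<\delta/2$. In particular, $R(v)\le480\rho(v)$ whenever $\rho$ is defined.*

*Proof.* The case $R(v)=0$ is immediate. Otherwise put $r=R(v)/160$ and $\chi=(r+\psi(v)-\psi-d(v,\cdot))^+$. We have $\psi(v)-\psi\le d(v,\cdot)/2$, so $\chi/2$ is a bump at $(v,2r)$.

On each pair of $M$, the value of $\chi$ at the surplus is at most its value at the hole. It vanishes at unmatched surplus, and it is at least $r/2$ at residual holes in $B(v,r/3)$. Thus
$$\tfrac r2\,h(B(v,r/3))\le-\chi(q)\le48\theta r,$$
and $96\theta<\delta/2$. ∎

**Alternating paths.** Fix a group $(b,f,s)$. Apply Lem. 3 with $\pi=R/320$. Move matched excess to its vacancy, and move unmatched excess to its nearest point of $\bar Z\cup\{o\}$. By (1), these moves have total length $\lesssim\|f\|$. They give an integral demand $b'$ on $V\cup\bar Z$ with $b'\le\beta$ on $V$.

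Add the moves to $f$ and shortcut the resulting flow. We obtain a transport of cost $\lesssim\|f\|$ that serves three kinds of demand: the holes $q^-$, the demand $b'$ on $\bar Z$, and the slack $s$. Its supplies are the vacancies $\beta-b'$, the surplus $q^+$, and the root.

Split all masses into equal particles. From each demand particle that is not a hole matched by $M$, follow transport edges and $M$-edges alternately. The resulting paths are disjoint, and each ends at a vacancy, at unmatched surplus, or at $o$. Paths starting from $h$ or $\bar Z$ are *real*, and the others are *slack paths*. Sums over paths are weighted by particle mass.

Consider a path from $u$ to $u'$, with transport length $L$ and $M$-length $L_M$. Then
$$-\tfrac12(R(u)+L+L_M)\le\psi(u')\le\psi(u)+L-L_M .$$
Put $\xi=R(u)+2\psi(u)$. This lies in $[0,2R(u)]$ and is zero for real paths. We obtain
$$d(u,u')\le4L+\xi,\qquad R(u)+R(u')\le2L+\xi\ \text{ if $u'$ is unmatched surplus}.\tag{8}$$
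Let $\lambda_v$ be the average of $L$ over paths starting from $h_v$. Then $\sum_vh_v\lambda_v\lesssim\|f\|$. None of these objects depends on the random choices.

Now fix any outcome of the algorithm and any 1-Lipschitz $\varphi:V\to[0,D]$. Put
$$\varphi(\bar z)=\varphi(z),\qquad g(z)=(\varphi(z)-16r_z)^+,\qquad g(o)=0 .$$
By (5), $g$ is 2-Lipschitz on $Z$. Also $g(\alpha(v))\ge\varphi(v)-16R(v)$.

Give a vacancy at $v$ the *value* $\varphi(v)$, unmatched surplus at $v$ the value $g(\alpha(v))$, and the root value 0. Let $G\ge0$ be the total value of these supplies that is not used by real paths. By (8), the value of $\varphi$ at the start of a real path exceeds the value of its end by at most $36L$. Summing, and including the moves from $b$ to $b'$, gives
$$\varphi(b-\beta)+\varphi(h)-g(\ell)+G\lesssim\|f\|.\tag{9}$$

The term $G$ will pay for most of the rounding. Define
$$\Gamma=\int_0^D\#\{K\in\mathcal K_t:\min\nolimits_Kg\ge t\}\,dt,$$
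$$T_Y=\int_0^D\#\{K\in\mathcal K_t:Y\text{ is tight on }B(z,\max(r_z,t/16))\text{ for every }z\in K\}\,dt .$$

**Lemma 6.** *The following bounds hold.*

- *(a) If the balls $B(v_i,t_i)$ are disjoint and $2R(v_i)\le t_i\le\varphi(v_i)/10$, then $\sum_it_i\le2\Gamma$.*
- *(b) $g(\ell'-\ell'')\le2\delta\Gamma$.*
- *(c) $\Gamma\lesssim T_Y+G+\|f\|$.*

*Proof.* (a) Consider one ball $B(v,t)$. The absorber $z=\alpha(v)$ satisfies $d(v,z)+r_z\le t/2$. By (5), every absorber in the ball has $g\ge\varphi(v)-9t\ge t$.

If some component stays inside the ball until time $t$, it contributes $t$ to $\Gamma$. Otherwise, contract all absorbers outside the ball to one vertex. The time integral of the number of components inside the ball is the weight of the resulting minimum spanning tree. This tree joins $z$ to the outside, so its weight is at least $t/2$.

(b) Each connected set loses less than $\delta$. Hence the left side is at most $\delta$ times the integral, over $c\ge0$, of the number of tree components of $\{g>c\}$. The component $Z$ contributes $\min_Zg$.

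For any other component, take its first boundary edge $e$ in Kruskal's order. The component contains one of the two sets merged by $e$, namely the one with the larger minimum $H_e$ of $g$. The level $c$ lies between the value of $g$ at the outer end of $e$ and $H_e$. This interval has length at most $\min(2d_e,H_e)$. Representing each Kruskal component by a vertex minimizing $g$ shows that
$$\Gamma=\min\nolimits_Zg+\sum_e\min(d_e,H_e),$$
which proves (b).

(c) Suppose $(K,t)$ is counted in $\Gamma$ but not in $T_Y$. Then some $z\in K$ has slack at least $1/256$ in $B(z,\max(r_z,t/16))$. For fixed $t$, these balls are disjoint by (5).

Take a slack path starting at $u$ in this ball, and put $c=d(u,\bar z)\ge R(u)$. If it ends at surplus sent to $z$, its end has value $g(z)$. If it ends at surplus sent to $z'\in Z\setminus\{z\}$, then (8) gives $d(z,z')\le6L+4c$. By (5), its value is then at least
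$$\varphi(z)-2d(z,z')\ge\varphi(z)-12L-8c .$$
For every other end, (8) gives this last bound directly. Since $\varphi(z)-8c\ge g(z)-t/2$, in all cases
$$\text{value}+12L\ge t/2 .$$
Each slack particle is thus counted for a set of times of measure at most $2(\text{value}+12L)$. The ends of slack paths have total value at most $G$. Summing proves (c). ∎

**Lemma 7.** *Put $Q=\sum_vh^*_v\min(R(v),\varphi(v))$. Then*
$$\delta\varphi(m)-\varphi(h)-g(\ell'-\ell)\lesssim Q+\delta\Gamma .$$

*Proof.* If $|h|<\delta/2$, there is at most one donor $v$. Either $\varphi(v)<20R(v)$, or Lem. 6(a) gives $\varphi(v)\le20\Gamma$. This settles that case.

Otherwise put $\omega=\min(\rho,\varphi)$. Apply Lem. 6(a) to the balls $B(v,\omega(v)/22)$ around pivots with $\omega(v)\ge44R(v)$. This gives
$$\sum_vh^*_v\omega(v)\lesssim Q+\delta\Gamma.\tag{10}$$
Pivoting contributes $\varphi(\bar h-h)\le\sum_v\bar h_v\omega(v)$. Mass sent from donors to absorbers contributes at most $16Q$. It remains to bound the sum of $\bar h_u(\varphi(v)-\varphi(u))$, where $v$ is the donor of the bundle containing $u$.

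If $\varphi(v)\le10^6\rho(v)$, the difference is $\lesssim\omega(v)$. Suppose instead that $\varphi(v)>10^6\rho(v)$. If $\rho(u)\le\varphi(v)/20$, then (6) gives
$$d(u,v)\le10\rho(v)+8\rho(u)\le\varphi(v)/2 .$$
So $\omega(u)=\rho(u)$, and the difference is at most $10\omega(v)+8\omega(u)$. Both contributions are covered by (10).

Call the remaining pivots $u$ *far*. For a far pivot with anchor $a$, (6) and Lem. 5 give
$$\varphi(v)\le2\varphi(a),\qquad\rho(u)\ge\varphi(a)/21,\qquad2R(a)\le\varphi(a)/200 .$$
Its bundle has scale at most $\rho(v)<\varphi(a)/1000$.

Among the anchors of far pivots, greedily choose disjoint balls $B(a,\varphi(a)/200)$ by decreasing $\varphi(a)$. Assign each far pivot to a chosen $a$ that selected or excluded its anchor, and put $t=\varphi(a)/100$. These pivots have $\rho\ge t$, anchors within $t$ of $a$, and bundle scales below $t$.

All of them were still unbundled when no pair of scale $t$ or more remained available. Their total mass is therefore below $\delta/2$. They contribute at most $\delta\varphi(a)$, and Lem. 6(a) bounds the sum by $400\delta\Gamma$. ∎

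**Lemma 8.** $Q\lesssim\sum_vh^*_v\lambda_v+\delta(G+\|f\|)$.

*Proof.* Let $h^*_v>0$. Call a path *short for $v$* if $4L<R(v)/20000$. A path from $h_v$ that is not short has $R(v)\lesssim L$. By (8), a short path from $h_v$ ends at a vacancy $u\in B(v,R(v)/20000)$, and
$$\min(R(v),\varphi(v))\le\min(R(v),\varphi(u))+4L .$$
These balls are disjoint over the support of $h^*$, by Lem. 5 and the separation of pivots. Thus each such $u$ belongs to only one $v$.

There is at least one unit of vacancy at $u$. Real paths that end there and are short for $v$ start at holes in $B(v,R(v)/480)$. By Lem. 5, they use less than half a unit. The rest either contributes to $G$ or ends real paths with $L\gtrsim R(v)$.

Hence the sum of $\min(R(v),\varphi(u))$ over all these $u$ is $\lesssim G+\|f\|$. Average over the paths from each $v$, and use $h^*\le3\delta$. ∎

The next lemma is the only place where regularity is used.

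**Lemma 9.** $\sum_Yw_YT_Y=O(\operatorname{vol}(I))$.

*Proof.* A pair $(K,t)$ is counted by groups of total weight at most $\min_{z\in K}\tau(B(z,\max(r_z,t/16)))$.

If some $z\in K$ has $r_z\ge t/16$, then $K=\{z\}$ by (5). The balls $B(z,r_z)$ are thick and disjoint, so these pairs contribute at most
$$\sum_z16r_z\tau(B(z,r_z))\le\frac{16}{\theta}\sum_zr_z\operatorname{den}(z,r_z)\le\frac{32}{\theta}\operatorname{vol}(I).$$

For the other pairs, no $(z,t/16)$ with $z\in K$ is quiet, since no ball is stranded. The weight is then at most $\min_{z\in K}\operatorname{den}(z,t/16)/\eta$. If $K=Z$, replace $K$ by one fixed absorber $z_0$.

Put $A=N(K,t)$, and take a maximal $t/4$-separated subset $J$ of $K$. Since $K$ is connected by steps of length at most $t$, we have $\operatorname{diam}A\le2t|J|$. The balls $B(z,t/16)$, for $z\in J$, are disjoint and lie in $A$. As $A$ is a test set,
$$\sum_{z\in J}\frac t{16}\operatorname{den}(z,t/16)\le2\operatorname{vol}(A)+\frac t{16}x(\partial A)\lesssim t|J|\,x(\partial A).$$
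So the weight is $\lesssim x(\partial A)/\eta$.

Finally, an arc $e$ lies on these boundaries for total time $\lesssim d_e$. Indeed, it can do so only in three ways:

- it meets the root, and then $t\le D=d_e$;
- it joins two such sets, and then $t<2d_e$;
- $t/4$ lies between the distances of its ends from $Z$, or from $z_0$.

Integrating over $t$ proves the lemma. ∎

**Lemma 10.** *From a half-integral supply $y$, one can compute in polynomial time an integral $S\ge\lfloor y\rfloor$ with $|S|\le|y|$ such that $\operatorname{cost}(b,S)\le4\operatorname{cost}(b,y)$ for every integral $b$.*

*Proof.* Let $T$ be the set of nonintegral vertices, with $o$ added if their number is odd. Run moat growing [16] on $T$: odd components grow at unit speed, and an edge is added when the moats separating its ends fill its length. This gives a forest with even components. Root each tree, at $o$ if present, and round down along it with step 1.

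Fix $b$ and an optimal half-integral flow of cost $c$. Its nonintegral edges decompose into cycles and paths with distinct endpoints, of total length at most $2c$. If a path has an end at $o$ or at a vertex with positive slack, push $1/2$ from that end to the other. The new flow costs at most $2c$. Let $s$ be its slack.

Call a vertex *free* if it is $o$ or has slack at least $1/2$. The remaining paths pair up the nonfree vertices of $T$. Every odd moat without a free vertex separates such a pair, so these moats have total width at most $2c$.

Call a set *satisfied* if it is even or contains a free vertex. Disjoint unions of satisfied sets are satisfied. Scan the forest edges in reverse order of insertion, deleting an edge whenever all components remain satisfied. Let $E_b$ be the remaining edges.

Contract the components present at some moment of the growth. Each remaining edge of $E_b$ has an unsatisfied side, or it would have been deleted. So each resulting tree has at most one node containing a free vertex, and no other leaf is even. If the tree has $a$ odd nodes without free vertices, its growing nodes therefore have total degree at most $2a$. Integrating over time, $E_b$ has length at most $4c$.

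Let $\varphi$ attain $\operatorname{cost}(b,S)$. Consider a component $W$ of $T\cap\{\varphi>t\}$ in $E_b$, for $t\ge0$. Tree rounding gives $S(W)\ge\lfloor y(W)\rfloor$. Thus $(y-S-s)(W)\le1/2$, and this quantity is nonpositive if $W$ is a whole component of $E_b$. Every other $W$ has an edge of $E_b$ leaving the level set. Integrating gives $\varphi(y-S-s)\le2c$. By (1), $\varphi(b-y+s)\le2c$, and the lemma follows. ∎

*Proof of Lem. 2.* Since $g\le\varphi$ and $\ell''\ge0$, inequality (9) and Lems. 6–8 give
$$\varphi(b-y')\le-G+C_1\Big(\|f\|+\sum_vh^*_v\lambda_v\Big)+C_1\delta\,(G+T_Y),$$
where $C_1$ is independent of $\delta,\theta,\eta$. Fix $\delta\le\min(1/C_1,1/16)$, so that the terms in $G$ can be dropped.

What remains does not depend on $\varphi$, so it bounds $\operatorname{cost}(b,y')$ for every outcome. By (7), $\mathbb E\sum_vh^*_v\lambda_v\lesssim\|f\|$. Summing over groups and using Lem. 9 gives expected cost $O(\operatorname{vol}(I))$. Step 5 multiplies this by at most $\delta^{-2}$.

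We have $y'\ge\lfloor y\rfloor$. We also have $|y'|\le|y|$, except when no donor is chosen, and then $\lfloor|y'|\rfloor\le\lfloor|y|+|h|\rfloor\le\kappa$. This proves condition 1.

If $\beta_v=\lceil y_v\rceil$, then $S_v<\beta_v$ only when $v$ is a donor, so (7) gives condition 2. For the other vertices, the bound in condition 2 exceeds 1. Every step takes polynomial time. ∎

## IV. Whole Algorithm for ML/CL $k$-Median

### A. Dealing with ML Sets

Represent each block $X$ by a point $p_X\in X$ minimizing $a_X=\sum_{p\in X}d(p,p_X)$. For every center $c$, the triangle inequality gives
$$a_X\le2\sum_{p\in X}d(p,c),\qquad\Big|\sum_{p\in X}d(p,c)-|X|\,d(p_X,c)\Big|\le a_X.\tag{11}$$
For each CL set $Y$ and integer $i\ge0$, let $Y_i$ contain the representatives of its blocks of size at least $2^i$. Each nonempty $Y_i$ is a group of weight $2^i$. Write $\operatorname{mat}(Y_i,C)$ for the minimum cost of matching it into $C$, and put
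$$\Phi(C)=\sum_{Y,i}2^i\operatorname{mat}(Y_i,C).$$

**Lemma 11.** *Some set of $k$ centers has $\Phi\le6\,\mathrm{OPT}$. Every set $C$ of $k$ centers has a feasible assignment of cost at most $4\Phi(C)+2\,\mathrm{OPT}$.*

*Proof.* The groups containing $p_X$ have total weight at most $2|X|$. With (11), this proves the first claim.

For the second, insert the blocks of $Y$ by decreasing size, using shortest augmenting paths. This gives optimal matchings of the $Y_i$ onto nested sets $C_{i+1}\subseteq C_i$, as in [17]. The symmetric difference of consecutive matchings joins $Y_i\setminus Y_{i+1}$ to $C_i\setminus C_{i+1}$ by disjoint paths of total length at most $2\operatorname{mat}(Y_i,C)$. Assign these blocks to the ends of their paths. Their sizes are below $2^{i+1}$, so (11) gives the bound. ∎

### B. Dealing with Repeated Centers

**Lemma 12.** *Let $S$ be a multiset of $k$ locations. Let $C$ be its image under a minimum-cost matching into $F$. Then every group $Y_i$ satisfies*
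$$\operatorname{mat}(Y_i,C)\le\operatorname{mat}(Y_i,F)+2\operatorname{mat}(Y_i,S).$$

*Proof.* Fix optimal matchings of the group into $F$ and into $S$. Suppose a point $j_1$ uses $c_0\in F\setminus C$. Let $s_1$ be its partner in $S$, and let $c_1$ be the image of $s_1$. If another point $j_2$ uses $c_1$, continue in the same way. These chains are disjoint and end at centers unused by the group.

Since $c_0\notin C$, optimality gives $\sum_ld(s_l,c_l)\le\sum_ld(s_l,c_{l-1})$. Reassigning each $j_l$ to $c_l$ therefore costs at most
$$\sum_l\big(d(j_l,c_{l-1})+2d(j_l,s_l)\big).\qquad∎$$

> **Algorithm 3.** Whole algorithm for ML/CL $k$-median.
>
> **Input:** $P$, $F$, $k$, and the ML and CL sets. **Output:** Centers and a feasible assignment.
>
> 1. Form the weighted groups $Y_i$.
> 2. Solve the LP that chooses $y\in[0,1]^F$ with $|y|=k$, and a fractional matching of each group into $y$, to minimize the total weighted cost.
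> 3. Regard these matchings as flows on the distinct locations of $P\cup F$, with $D$ equal to the diameter. Run Alg. 1 with target $k$, and pad its output to $k$ centers.
> 4. Obtain $C\subseteq F$ by Lem. 12. Assign the blocks of each CL set to $C$ by a minimum-cost matching.

The case of a single location is trivial and is handled separately.

**Theorem 2.** *Alg. 3 runs in polynomial time. It always opens $k$ distinct centers and satisfies all ML and CL constraints. Its expected cost is $O(\mathrm{OPT})$, with an absolute constant.*

*Proof.* By Lem. 11, the LP value is at most $6\,\mathrm{OPT}$. This value is the volume of the instance in Step 3. Groups have at most $k$ points, so any demand served by the root can instead use a free center at no greater cost. Thus Thm. 1 gives $\mathbb E\Phi(S)=O(\mathrm{OPT})$.

Since $\Phi(F)\le6\,\mathrm{OPT}$, Lem. 12 gives $\mathbb E\Phi(C)=O(\mathrm{OPT})$. Lem. 11 completes the proof. ∎

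Thm. 1 also has a form that does not refer to any given groups.

**Corollary 1.** *For every rational supply $y$ of integral mass $k$ on a finite metric space, there is a random integral supply $S$ of mass $k$ such that*
$$\mathbb E\operatorname{cost}(b,S)=O(\operatorname{cost}(b,y))$$
*for every integral demand $b$ with $|b|\le k$.*

*Proof.* There are finitely many such $b$ and $S$. For each weighting of the demands, Thm. 1 supplies an $S$ satisfying the weighted inequality with one absolute constant. Apply the minimax theorem. ∎

## V. Conclusion

Must-link sets and disjoint cannot-link sets change the approximability of metric $k$-median by at most a constant factor. The proof contracts every separable set it finds. When none is found, the regions around stranded balls hold only a small fraction of the cost and can be treated recursively. This avoids paying again at every distance scale.

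## Limitation and Future Work

**The constant.** The ratio is extremely large, and we have not tried to optimize it. The contribution is theoretical, and we report no experiments.

**The $k$-means objective.** Our proof does not cover squared distances. Shortcutting long alternating paths and contracting sets both use the exact triangle inequality.
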